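# Forced Exploration Attains the Minimax Constant of Piecewise-Stationary Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit problem with $K$ arms, horizon $T$ and $B_T$ breakpoints, the minimax regret is known to be $\sqrt{KB_TT}$ up to logarithmic factors. We find its leading constant for Gaussian rewards with many arms and weak signals. Let the variance be $\sigma^2$, let the means lie in an interval of length $D\le\sigma$, and let $1\ll B_T\ll T$. Every policy has worst-case regret at least $(1-o(1))\sigma\sqrt{2(K-1)B_TT}$. A policy built from forced and greedy pulls, which knows neither $\sigma$ nor $D$, has regret at most $(1+O(K^{-1/25}))(\sqrt2\sigma+2D)\sqrt{K(B_T+1)T}$. This bound needs no minimum gap and no spacing between breakpoints. The minimax regret is therefore asymptotic to $\sigma\sqrt{2KB_TT}$ as $K$ grows and $D/\sigma$ vanishes.

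## Introduction

In the multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only that arm's reward. When the means can change, an arm that was rightly abandoned may become the best one. The learner must keep testing such arms, and must balance the cost of the tests against the delay in noticing a change.

Several kinds of algorithm strike this balance up to logarithmic factors. They include exponential weights (Auer et al. 2002), sliding windows (Garivier and Moulines 2011; Fiandri, Metelli, and Trovò 2024) and change detection (Cao et al. 2019; Besson et al. 2022; Gerogiannis et al. 2026). Auer, Gajane, and Ortner (2019) do so without knowing $B_T$.

Qi, Guo, and Zhu (2024) proposed SW-FE, which needs no information about the reward distributions. It plays greedily, and forces a pull of any arm that has been idle for too long. For fixed gaps and constant $B_T$, they obtain the bound $O(\sqrt{TB_T}\log T)$. We ask how far a guarantee of this kind can be improved.

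The known lower bounds give the order of the regret. Garivier and Moulines (2011) prove $\Omega(\sqrt T)$ with two breakpoints. Wei, Hong, and Lu (2016) prove $\Omega(\sqrt{B_TT})$ even without noise. Concatenating stationary problems gives $\Omega(\sqrt{KB_TT})$. We know of no published upper and lower bounds whose leading constants agree. Table 1 compares the guarantees.

| Algorithm | Setting | Regret |
|---|---|---|
| SW-UCB | bounded, fixed gaps | $O(\sqrt{B_TT\log T})$ |
| SW-FE | subgaussian, fixed gaps and $B_T$ | $O(\sqrt{B_TT}\log T)$ |
| Exp3.S | bounded, any gaps | $O(\sqrt{KB_TT\log(KT)})$ |
| Theorem 1 | Gaussian, any gaps, $K\to\infty$ | $(1+o(1))(\sqrt2\sigma+2D)\sqrt{K(B_T+1)T}$ |
| Any policy (Theorem 2) | Gaussian | $\ge(1-o(1))\sigma\sqrt{2(K-1)B_TT}$ |

*Table 1: Regret bounds when $B_T$ is known.*

**Contributions.** We give a forced exploration algorithm whose regret bound has no logarithmic factor and holds uniformly over the gaps. Like SW-FE, it takes only $K$, $T$ and $B_T$ as input. We also prove a lower bound for all policies, including those that know $\sigma$ and $D$. The two constants coincide as $K\to\infty$ and $D/\sigma\to0$.

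## Problem Formulation

**Piecewise-stationary environment.** At time step $t\le T$, the learner pulls $i_t\in\{1,\dots,K\}$ and receives $X_t(i_t)$. The rewards $X_t(i)\sim\mathcal N(\mu_t(i),\sigma^2)$ are independent. The means $\mu_t(i)\in[0,D]$ are fixed in advance, and $\mu_t\ne\mu_{t+1}$ for at most $B_T$ values of $t$. A *phase* is a maximal interval on which the means are constant.

**Regret.** The regret of a policy $\pi$ and the minimax regret are
$$R_T^\pi=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_t(i)-\mu_t(i_t)\Big),\qquad R_T^*=\inf_\pi\sup_{(\mu_t)}R_T^\pi .$$
We write $x_+=\max(x,0)$.

## Non-Stationary Environments

### Forced Exploration Against an Incumbent

A heuristic explains the constant. Force one pull of an arm, and keep pulling it while its new rewards exceed, in total, those of a reference arm. If it is slightly worse than the reference, this test costs about $\sigma/\sqrt2$, whatever the gap. If it is better by a small $\theta$, the test never stops with probability about $\sqrt2\theta/\sigma$.

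Testing each arm every $\tau$ steps should therefore cost $KT\sigma/(\sqrt2\tau)$ in exploration and $\tau\sigma/\sqrt2$ per change. The best $\tau$ gives $\sigma\sqrt{2KB_TT}$.

The difficulty is that with small gaps the tests become so long that they do not all fit into the available time. Our algorithm interrupts long tests and lets them compete for time in a greedy race.

**Parameters.** First pull arm 1 in $\lceil\log^2T\rceil$ consecutive pairs, and let $\hat\sigma^2$ be the mean squared difference within a pair. Put
$$\varepsilon=K^{-1/25},\qquad u=\sqrt{\frac{T}{K(B_T+1)}},\qquad k=\lceil\varepsilon^{-1}\rceil,\qquad M=\lceil K\varepsilon^{-2}\rceil,\qquad f=\lceil\varepsilon^2u\rceil,$$
$$n=\lceil\varepsilon^{12}u^2\rceil,\qquad n_0=\lceil\varepsilon^{-3}u^2\rceil,\qquad L=nM,\qquad W=\hat\sigma\varepsilon^5u,\qquad \eta=\hat\sigma\varepsilon/u .$$

The algorithm runs in *epochs* of at most $n$ *rounds*. An epoch starts with an *incumbent* arm $c$ and *bonuses* $A_i\in[0,W)$.

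**The race.** Each epoch has a race of $L$ pulls, in three parts.

1. Pull $c$ for $n_0$ steps. The average $\hat\mu(c)$ is the index of $c$ for the rest of the race.
2. Make $L'=L-2n_0$ *greedy pulls* of an arm of largest index, breaking ties by label. An arm $i\ne c$ with $\nu$ greedy pulls has index (sum of their rewards $+A_i)/\nu$, or $+\infty$ if $\nu=0$.
3. Choose one of the greedy pulls uniformly at random, and pull its arm $d$ for $n_0$ more steps.

The *finalists* are $d$, scored by its average in part 3, and every $i\ne c$ with at least $n_0$ greedy pulls, scored by the average of the first $n_0$.

> **Algorithm 1: Duel-FE**
>
> **Input:** $K$, $T$, $B_T$. **Initialization:** $c=1$ and all $A_i=0$.
>
> Start each epoch with all credits $x_i=0$, all idle counters $p(i)=f$, and $G=0$. In each round:
>
> 1. *Duels.* For each $i\ne c$, if $x_i>0$ (greedy) or $p(i)\ge f$ (forced), pull $i$ once and $c$ for $k$ steps. Let $Y$ be the reward of $i$ minus the average of those of $c$. Set $x_i=(x_i+Y)_+$ and $p(i)=0$. Otherwise increase $p(i)$ by one.
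> 2. *Race.* Make the next $M$ pulls of the race. Let $\bar X$ be their average reward.
> 3. *Guard.* Pull $c$ once, receive $X$, and set $G=(G+X-\bar X)_+$.
> 4. If some $x_i\ge W$, a uniformly chosen such arm *wins* and becomes the incumbent. Otherwise, if $G\ge7W$, raise an *alarm*. A win or an alarm ends the epoch and sets all bonuses to $0$.
>
> After $n$ rounds with neither event, the epoch is *complete*. Set $A_i=x_i$ for all $i$. If the highest finalist score exceeds $\hat\mu(c)+2\eta$, that finalist becomes the incumbent.

Wins detect large improvements quickly, and the race detects small ones. The guard stops a race that a breakpoint has made misleading.

**Related to SW-FE.** The forcing rule $p(i)\ge f$ is that of Qi, Guo, and Zhu (2024). Here credits replace the sliding window.

**Related to sequential tests and index rules.** The credits and the guard are CUSUM statistics (Page 1954). Pausing observation after such a statistic returns to zero appears in Banerjee and Veeravalli (2013). Duels with a leader are used by Chan (2020), and bonuses of order $1/\nu$ by Liu et al. (2020). Our accounting for the race follows the prevailing-charge idea of Weber (1992). Bayati et al. (2020) analyze the greedy rule through random walks that stay above a level.

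### Regret Analysis

Complete proofs are in the Appendix.

**Theorem 1.** *There are absolute constants $C$ and $K_0$, and for each $K\ge K_0$ a number $u_0(K)$, such that the following holds. If $D\le\sigma$ and $u\ge u_0(K)$, then in every environment Duel-FE satisfies*
$$R_T^\pi\le\big(1+CK^{-1/25}\big)\big(\sqrt2\,\sigma+2D\big)\sqrt{K(B_T+1)T}.$$

**Proof sketch.** Each arm is forced about once in $Ku$ steps. Each forced duel costs about $\sigma/\sqrt2+D$ at most, and this also pays for the bonus it produces. The remaining regret is charged to the probability of installing a nearly optimal incumbent. The rate of exchange is $\sigma Ku/\sqrt2$, both for wins and for the race. Apart from rare errors, such an installation happens at most once per phase. Waiting for the first forced duel after a breakpoint adds about $DKu$.

If $K<K_0$, we can list one arm several times. This removes the logarithm for every $K$.

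**Corollary 1 (Order of the regret).** *Let $K\ge2$, $D\le\sigma$ and $B_T=o(T)$. For large $T$, we have $R_T^*\le C\sigma\sqrt{K(B_T+1)T}$ with $C$ an absolute constant.*

### Lower Bounds

**Theorem 2.** *Fix $K\ge2$ and $\sigma,D>0$. If $B_T\to\infty$ and $B_T/T\to0$, then*
$$\liminf_{T\to\infty}\frac{R_T^*}{\sqrt{B_TT}}\ge\sigma\sqrt{2(K-1)}.$$

**Proof sketch.** As in Garivier and Moulines (2011) and Wei, Hong, and Lu (2016), the change is hidden in a suboptimal arm. At random times, we reflect the mean of a random suboptimal arm about the best mean. Pulling an arm of gap $\Delta$ at rate $x$ costs $\Delta x$ per step. It leaves a detection delay of about $\sigma^2/(2\Delta^2x)$, which costs $\sigma^2/(2\Delta x)$. The product of the two costs is $\sigma^2/2$ for every $\Delta$ and $x$.

**Corollary 2 (Minimax constant).** *Let $K\ge K_0$, $0<D\le\sigma$, $B_T\to\infty$ and $B_T/T\to0$. Then*
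$$\sqrt{1-\frac1K}\le\liminf_{T\to\infty}\frac{R_T^*}{\sigma\sqrt{2KB_TT}}\le\limsup_{T\to\infty}\frac{R_T^*}{\sigma\sqrt{2KB_TT}}\le\big(1+CK^{-1/25}\big)\Big(1+\frac{\sqrt2D}{\sigma}\Big).$$
*Both ends tend to $1$ as $K\to\infty$ and $D/\sigma\to0$.*

**Remark 1.** The environments in Theorem 2 have gaps that do not depend on $T$. So in the limit of Corollary 2, fixed gaps are already as hard as the worst case. In stationary problems, by contrast, fixed gaps allow logarithmic regret.

## Conclusion

For Gaussian rewards with many arms and weak signals, the guarantee for forced exploration can be improved to $\sigma\sqrt{2KB_TT}$, uniformly over the gaps, and no policy does better. The result is asymptotic. The exponent $1/25$ has not been optimized, and we make no claim about practical performance. We have not determined the exact constant for fixed $K$, for fixed $B_T$, for $D$ comparable to $\sigma$, or for other reward distributions.

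## Appendix

We first prove five lemmas, and then the two theorems. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The letter $C$ denotes absolute constants.

**Lemma 1.** *Let $V_l$ be a random walk with $\mathcal N(\theta,s^2)$ steps. Put $\kappa=\min\{l\ge1:V_l\le0\}$ and $q(\theta)=P(\kappa=\infty)$.*

*(a) If $\theta>0$, then $\frac{s}{\sqrt2\theta}\le\frac1{q(\theta)}\le1+\frac{s}{\sqrt2\theta}$.*

*(b) For every $\theta$, $\mathbb E[|V_\kappa|;\kappa<\infty]\le s/\sqrt2+|\theta|$.*

*(c) If $\theta\ge0$, then $\mathbb E\min(\kappa,n)\le C(\sqrt n+n\theta/s)$.*

*Proof.* Take $s=1$. We use three classical facts for $\theta>0$ (Feller 1971, Ch. XII; Chang and Peres 1997):

- $-\log q(\theta)=\sum_{l\ge1}\Phi(-\theta\sqrt l)/l$;
- under drift $-\theta$, $\mathbb E\kappa=1/q(\theta)$;
- $h(\theta):=\theta/q(\theta)\to1/\sqrt2$ as $\theta\downarrow0$.

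(a) We have $(\log h)'=1/\theta-\sum_l\phi(\theta\sqrt l)/\sqrt l$. Comparing the sum with $\int_0^\infty\phi(\theta\sqrt x)x^{-1/2}dx=1/\theta$ gives $0\le(\log h)'\le(2\Phi(\theta)-1)/\theta$. Embedding the walk in a Brownian motion $\mathsf B$ gives
$$q(\theta)\ge P(\mathsf B_t+\theta t>0\ \text{for all }t\ge1)=2\Phi(\theta)-1.$$
Hence $0\le h'\le1$, which proves (a).

(b) Under drift $-\theta<0$, Wald's identity gives $\mathbb E|V_\kappa|=h(\theta)$. At time $\kappa$, the likelihood ratio of drift $\theta$ to drift $-\theta$ is $e^{2\theta V_\kappa}\le1$. This covers positive drift. Zero drift follows from Fatou's lemma.

(c) Let $\theta'=\theta+l^{-1/2}$. The events $\{\kappa>l\}$ and $\{V_v>0\text{ for all }v\ge l\}$ are increasing in the steps, so they are positively correlated by Harris's inequality. Under drift $\theta'$, the second has probability at least $2\Phi(1)-1>1/2$. Thus $P_\theta(\kappa>l)\le P_{\theta'}(\kappa>l)\le2q(\theta')\le2\sqrt2\theta'$. Sum over $l$. ∎

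### Notation for one phase

Scale so that $\sigma=1$, and condition on a value $\hat\sigma\in[1,2]$. Put $s^2=1+1/k$ and $\theta_*=\varepsilon^{-8}/u$. For $K\ge K_0$ and $u\ge u_0(K)$, the parameters satisfy
$$Ku\le fM\le(1+C\varepsilon)Ku,\qquad K(k+1)+1\le C\varepsilon M,\qquad L\asymp\varepsilon^{10}Ku^2,\qquad n_0\asymp\varepsilon^{12}L,$$
$$MW\le C\varepsilon L\theta_*,\qquad L\theta_*\le C\varepsilon^2Ku,\qquad \sqrt n+n\theta_*\le C\varepsilon f,$$
$$\min(W^2/n,\ n_0\eta^2,\ W\theta_*)\ge1/\varepsilon,\qquad 4\eta\le W/n\le\theta_*\le\varepsilon .$$
We also take $u_0(K)$ so large that $M+K\sqrt{\log L}\le\min(W,\varepsilon L/u)$.

Fix a phase of length $H$, with best mean $\mu^*$ and gaps $\Delta(i)$. Fix an optimal arm $j$. Continue these means forever, which does not affect the regret inside the phase.

Condition on the history up to the first round that starts in the phase. Let epoch $0$ be what remains of the current epoch, and let $1,\dots,N$ be the later epochs that start in the phase. Let $\mathcal R$ be the expected regret of epochs $0,\dots,N$. Errors will be measured in units of
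$$\mathcal E=\varepsilon\,(Ku+H/u).$$

Epoch $e$ has $S_e$ rounds, and its incumbent has gap $\theta_e$. We call the epoch *coarse* if $\theta_e>\theta_*$ and *fine* otherwise. It is a *repair* if $\theta_e>4\eta\ge\theta_{e+1}$. A *run* of an arm starts with a forced duel and ends when the credit is zero again.

For each epoch, draw in advance the algorithm's random choices and independent noise sequences for each arm's duels, each arm's greedy pulls, the other two parts of the race, and the guard. This defines the *uninterrupted* epoch, in which wins and alarms are ignored. Given the starting state, the duels of different arms are independent of each other and of the race and guard.

Let $Z_i(\nu)$ be the sum of the noise in the first $\nu$ greedy pulls of $i\ne c$. If the $\nu$-th of these pulls is made at an index of at least $m$, then
$$(m-\mu(i))(\nu-1)\le A_i+Z_i(\nu-1).\tag{1}$$
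This always applies with $m=\hat\mu(c)$.

Call an epoch $e\ge1$ *bad* if one of the following occurs in its uninterrupted version:

- an arm with $\mu(i)\le\mu(c)$ reaches credit $W$;
- $\hat\mu(c)$ or a finalist's score differs from the true mean by more than $\eta$;
- $G$ reaches $7W$.

An epoch that is not bad never makes the incumbent worse. Call an epoch *clean* if it is complete and not bad. After a clean epoch, the incumbent's mean is at least that of any finalist minus $4\eta$. Let $N_{\rm bad}$ count the bad epochs among $1,\dots,N+1$, and let $N_{\rm unc}$ count the unclean epochs among $1,\dots,N$.

**Lemma 2.** *Given its starting state, an epoch $e\ge1$ is bad with probability at most $\delta=C\varepsilon^{12}$. Moreover,*
$$\Big(\delta Ku+\frac{\varepsilon L}u\Big)(1+\mathbb EN)+Ku\,\mathbb EN_{\rm bad}+L\theta_*(1+\mathbb EN_{\rm unc})\le C\mathcal E.\tag{2}$$

*Proof.* By Gaussian maximal inequalities, the following hold except with probability $CKe^{-1/(C\varepsilon)}\le C\varepsilon^{12}$:

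- the first $n$ partial sums of each arm's duel noise, and of the noise in the guard increments, are less than $W/2$ in absolute value;
- $\hat\mu(c)$ and all scores are accurate to within $\eta$;
- $Z_i(\nu)\le W+\nu W/n$ for all $i$ and $\nu$.

These exclude the first two kinds of bad event. By (1), they also imply that the sum of $(\mu(c)-\mu(i_t))_+$ over the greedy pulls is at most $K(2W+D)+L(W/n+\eta)\le3MW$. By Markov's inequality, the same sum over part 3 exceeds $MW$ with probability at most $3n_0/L'\le C\varepsilon^{12}$. Otherwise $G\le3W+W+W<7W$ throughout. This proves the first claim.

Next we count wins. Let $w$ be the arm that would win if alarms were ignored, when there is one. With the noise fixed, raising $\mu(i)$ cannot lower the credit of $i$ after any given number of its duels. It therefore cannot delay the round in which the credit reaches $W$.

Add independent uniform variables on $(0,1)$ to these hitting rounds to break ties. The resulting times are independent and stochastically ordered by the means. Hence $P(w=i)$ is nondecreasing in $\mu(i)$.

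Define the rank of an arm as one plus the number of strictly better arms. Given that $w$ is strictly better than $c$, its expected rank is at most half the rank of $c$. So in one epoch, the logarithm of the incumbent's rank changes in expectation by at most
$$-(\log2)\,P\big(\mu(w)>\mu(c)\big)+2\delta\log K .$$
An unclean epoch is bad or has such a $w$. Summing over epochs gives $\mathbb EN_{\rm unc}\le C(1+\delta\,\mathbb EN)\log K$. A clean epoch takes at least $L$ steps, so $N\le H/L+1+N_{\rm unc}$. Since $\delta\log K$ is small,
$$\mathbb EN\le C(H/L+\log K),\qquad \mathbb EN_{\rm unc}\le C(1+\delta H/L)\log K .$$
Also $\mathbb EN_{\rm bad}\le\delta(1+\mathbb EN)$. Now (2) follows from the parameter relations and $\varepsilon\log K\le C$. ∎

To describe the cost of the race, run it with arm $j$ removed. Let $m$ be the lowest index used in the first $L'-n_0$ greedy pulls of this reduced race. If $j=c$, put $m=\hat\mu(c)$ instead. In both cases $m\ge\hat\mu(c)$. Define
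$$y_e=\min\{\theta_e,\ (\mu^*-m)_+\}.$$

**Lemma 3.** *Condition on the starting state of an epoch, and drop the subscript $e$.*

*(a) The regret of the duel and guard pulls, plus the sum of the final credits, has expectation at most*
$$\Big(\frac{s/\sqrt2+D}{u}+C\varepsilon\theta\Big)M\,\mathbb ES+2K .$$
*For epoch $0$, add $CKW$.*

*(b) The expected regret of the race is at most $\theta M\,\mathbb ES+CMW$.*

*(c) If $e\ge1$, it is also at most $(1+3\varepsilon)\big(L\,\mathbb Ey+\sum_iA_i\big)+C\varepsilon L(\theta+1/u)$.*

*Proof.* (a) The final credit of $i$ is its starting credit, plus its increments $Y$, plus the undershoots of its finished runs. The increments have mean $\theta-\Delta(i)$ and variance $s^2$. At most $1+S/f$ runs are started. By Wald's identity and Lemma 1(b), for $e\ge1$,
$$\Delta(i)\,\mathbb E[\text{duels of }i]+\mathbb Ex_i\le\theta\,\mathbb ES+(s/\sqrt2+D)(1+\mathbb ES/f).$$
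Sum over $i$, add the at most $Kk+1$ pulls of $c$ per round, and use $K/f\le M/u$. In epoch $0$, the starting credit is below $W$, and a run already in progress has expected undershoot at most $C\sqrt{\log L}\le CW$.

(b) The sum of the guard increments is at most the final value of $G$. That value is at most $7W$ plus one increment, so its expectation is at most $CW$. The expected sum of the increments equals the expected race regret divided by $M$, minus $\theta\,\mathbb ES$.

(c) It suffices to bound the uninterrupted race. Let $\xi=|\hat\mu(c)-\mu(c)|$, so that $\mathbb E\xi\le\varepsilon/u$ and $(\mu^*-m)_+\le y+\xi$. If $\nu_i$ counts the pulls of $i$ among a fixed number of initial greedy pulls, then $\mathbb EZ_i(\nu_i)=0$. Hence $\mathbb EZ_i(\nu_i-1)\le C\sqrt{\log L}$.

First suppose $\Delta(i)>\theta/\varepsilon$. Apply (1) to all greedy pulls, with level $\hat\mu(c)$:
$$(1-\varepsilon)\Delta(i)\nu_i\le\xi\nu_i+A_i+Z_i(\nu_i-1)+D .$$

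For the other arms, the last $n_0$ greedy pulls cost at most $n_0\theta/\varepsilon$ in total. Consider the first $L'-n_0$. Arms other than $j$ are pulled in the same order as in the reduced race, so all these pulls have index at least $m$. For $i\ne c$, (1) gives
$$\Delta(i)\nu_i\le(y+\xi)\nu_i+A_i+Z_i(\nu_i-1)+D .$$
If $c$ is pulled in this period, then $\hat\mu(c)\ge m$, so each such pull costs $\theta\le y+\xi$.

Part 1 costs $n_0\theta$. In expectation, part 3 costs $n_0/L'$ times as much as part 2. Adding the terms proves (c). ∎

Let $U_1$ count the coarse repairs among epochs $0,\dots,N$. Let $U_2$ count the fine repairs among epochs $1,\dots,N+1$.

**Lemma 4.** *Summing over the coarse epochs among $0,\dots,N$,*
$$\mathbb E\sum\theta_eMS_e\le(1+C\varepsilon)Ku\Big(\frac{\mathbb EU_1}{\sqrt2}+D\Big)+C\mathcal E .$$
*The expected regret of their races satisfies a bound of the same form.*

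*Proof.* Condition on the start of a coarse epoch, and let the duels of $j$ continue forever. Let $f_0\le f$ be the number of idle rounds before its first duel. This is zero if $e\ge1$.

Let $\Gamma$ be the number of runs of $j$ that end. With $q=q(\theta)$, we have $P(\Gamma\ge g)\le(1-q)^g$. For $v\ge0$, Lemma 1(a) gives
$$\theta\,\mathbb E\min(f\Gamma,v)\le\theta f\sum_{g=1}^{\lfloor v/f\rfloor+1}(1-q)^g\le\frac{fs}{\sqrt2}\,P(f\Gamma\le v).\tag{3}$$

Let $J$ be the number of duels until the sum of the increments of $j$ reaches $W$. Put $J_0=\lceil2W/\theta\rceil$. For $l\ge J_0$ we have $P(J>l)\le e^{-l\theta^2/16}$. As $W\theta\ge1/\varepsilon$, it follows that $P(J>J_0)\le C\delta$ and $\theta(\mathbb EJ+J_0+1)\le CW$.

The credit of $j$ reaches $W$ by round $f_0+f\Gamma+J$. Let $S'$ be the length the epoch would have if $j$ could not win. It is independent of $(\Gamma,J)$. Put $v=S'-f_0-J_0-1$. Then
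$$S\le f_0+J+J_0+1+\min(f\Gamma,v_+),$$
and $j$ wins if $f\Gamma\le v$ and $J\le J_0$. By (3),
$$\theta M\,\mathbb ES\le\frac{fMs}{\sqrt2}\big(P(j\text{ wins})+C\delta\big)+DMf_0+CMW .$$

A win of $j$ is a repair. In a complete coarse epoch $e\ge1$, we have $MW\le C\varepsilon\theta MS$, and this term can be moved to the left. In any other epoch $MW\le CL\theta_*$, and (2) applies. Summing over epochs proves the first claim. The second follows from Lemma 3(b), with $MW$ treated in the same way. ∎

**Lemma 5.** *Summing over the fine epochs among $1,\dots,N$,*
$$\mathbb E\sum L\theta_e\le2\mathcal R+C\mathcal E,\qquad \mathbb E\sum Ly_e\le(1+C\varepsilon)\frac{Ku}{\sqrt2}\,\mathbb EU_2+C\mathcal E .$$

*Proof.* Call epoch $e+1\ge2$ *regular* if epochs $e$ and $e+1$ are both fine and clean. A bad epoch lies between any two passages from coarse to fine. So at most $2+3N_{\rm unc}$ fine epochs are irregular. By (2), they contribute at most $C\mathcal E$ to each sum.

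If epoch $e+1$ is regular, then $\theta_{e+1}\le\Delta(d)+4\eta$, where $d$ is the arm drawn in part 3 of epoch $e$. When $d$ is drawn, the conditional mean of $\Delta(d)$ is the regret of the greedy pulls divided by $L'$. This proves the first bound.

For the second bound, epochs with $\theta_e\le4\eta$ contribute at most $C\mathcal E$. It remains to treat regular epochs $e+1$ with $\theta_{e+1}>4\eta$. Condition on the start of an epoch $e\in\{1,\dots,N\}$ with $4\eta<\theta_e\le\theta_*$. Let $x$ be the credit of $j$ after $n$ uninterrupted rounds.

*Step 1: the value of the credit.* Fix $y\in(0,\theta_e]$. Let $Q_y$ be the event that
$$x+Z_j(\nu)+\nu y>0\quad\text{for all }\nu\ge1,$$
where $Z_j$ is the greedy noise of $j$ in epoch $e+1$. We claim that
$$P(Q_y)\ge(1-C\varepsilon)\frac{\sqrt2\,Ly}{Ku}.\tag{4}$$

For $z>0$, let $\psi(z)$ be the probability that a walk from $z$ with $\mathcal N(y,s^2)$ steps stays positive forever. Put $\psi(0)=0$. Since $s\ge1$, we have $P(Q_y)\ge\mathbb E\psi(x)$.

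The function $\psi$ is nondecreasing, and the duels of $j$ have drift $\theta_e\ge y$. So a greedy duel does not decrease $\psi$ of the credit in expectation, and a forced duel increases it by at least $q(y)$. Hence $\mathbb E\psi(x)\ge q(y)\,\mathbb EF$, where $F$ is the number of forced duels.

The $n$ rounds are covered by $F$ runs, each followed by $f$ idle rounds. Lemma 1(c) and Wald's identity give $n\le(1+C\varepsilon)f\,\mathbb EF$. Lemma 1(a) gives $q(y)\ge(1-C\varepsilon)\sqrt2y$. Since $n/f=L/(fM)$, this proves (4).

*Step 2: independence.* Let $\mathcal G$ be generated by all the randomness of epochs $e$ and $e+1$, except the duel noise of $j$ in epoch $e$ and the greedy noise of $j$ in epoch $e+1$. Let $c'$ and $y'$ be the values that the next incumbent and $y_{e+1}$ would take if epoch $e$ were complete. Both are $\mathcal G$-measurable. Indeed, $c'$ depends only on the race of epoch $e$, and the reduced race of epoch $e+1$ does not use the bonus of $j$.

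Let $O\in\mathcal G$ be the event that:

- in the uninterrupted epoch $e$, $G$ stays below $7W$ and no arm other than $j$ reaches $W$;
- $4\eta<\Delta(c')\le\theta_e$ and $y'>0$;
- no credit reaches $W$ in the $n$ rounds of epoch $e+1$ run with incumbent $c'$.

If epoch $e+1$ is regular, with $\theta_{e+1}>4\eta$ and $y_{e+1}>0$, then $O$ holds and $y_{e+1}=y'$. The pair $(x,Z_j)$ is independent of $\mathcal G$, so (4) gives
$$\mathbb E[Ly';O]\le(1+C\varepsilon)\frac{Ku}{\sqrt2}\,P(O\cap Q_{y'}).$$

*Step 3: the repair.* Suppose $O\cap Q_{y'}$ holds. If $j$ reaches $W$ in epoch $e$, then it wins, and epoch $e$ is a repair.

Otherwise epoch $e$ is complete, and $j$ enters the next race with bonus $x$. Its index always exceeds $\mu^*-y'\ge m$. The pull of index $m$ in the reduced race is therefore never made, so $j$ receives at least $n_0$ greedy pulls in the uninterrupted race. Thus epoch $e+1$ is either bad, or complete and a repair.

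The first kind of repair ends in a win and the second does not, so none is counted for two values of $e$. Summed over $e$, the probabilities of $O\cap Q_{y'}$ are at most $\mathbb EU_2+\mathbb EN_{\rm bad}$. Now apply (2). ∎

## Proof of Theorem 1

Fix a phase as above. Between any two repairs there is a bad epoch. Hence $U_1+U_2\le1+N_{\rm bad}$, and (2) gives
$$Ku\,\mathbb E(U_1+U_2)\le Ku+C\mathcal E .$$

We bound the races as follows:

- for coarse epochs, use Lemma 4;
- for fine epochs $e\ge1$, use Lemmas 3(c) and 5;
- if epoch $0$ is fine, Lemma 3(b) gives at most $C\mathcal E$.

Every bonus is at most the same arm's final credit in the previous epoch. So Lemma 3(a), multiplied by $1+3\varepsilon$, covers the duels, the guard and all the bonus terms. Its terms in $\varepsilon\theta$ are bounded by Lemmas 4 and 5. Using $M\sum_eS_e\le H+L$, we obtain
$$\mathcal R\le(1+C\varepsilon)\Big(\frac1{\sqrt2}+D\Big)\Big(\frac Hu+Ku\Big)+C\varepsilon\mathcal R+C\mathcal E .$$

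Since $\mathcal R$ is finite, the last two terms can be absorbed into the factor $1+C\varepsilon$. So can the at most $2M$ steps of a round that began before the phase. Summing over at most $B_T+1$ phases gives
$$(1+C\varepsilon)\Big(\frac1{\sqrt2}+D\Big)\Big(\frac Tu+(B_T+1)Ku\Big)=(1+C\varepsilon)(\sqrt2+2D)\sqrt{K(B_T+1)T}.$$

It remains to account for $\hat\sigma$. Its square is an average of $\lceil\log^2T\rceil$ independent subexponential variables with means in $[2,3]$. By Bernstein's inequality, $\hat\sigma\in[1,2]$ except with probability $2e^{-(\log T)^2/C}$. The initial pulls and this exceptional event add $O(\log^2T)$ to the regret. This is absorbed when $u_0(K)$ is large, because $T\ge u^2$. Restoring the scale $\sigma$ completes the proof. ∎

## Proof of Theorem 2

We bound the regret of an arbitrary policy, averaged over a random environment.

**The environment.** Fix an integer $b\ge1$, and put $\Delta=2^{-b}D$. Start from the means $(\Delta,0,\dots,0)$. To *reflect* a suboptimal arm $i$ is to replace $\mu(i)$ by $2\mu^*-\mu(i)$. After at most $b$ reflections, the means remain in $[0,D]$, the best arm is unique, and every other arm has gap at least $\Delta$.

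Put
$$\rho=\frac{b}{b+2}\cdot\frac{B_T}T,\qquad H=\lceil\rho^{-3/4}\rceil,\qquad U=\lceil\rho^{-5/8}\rceil .$$
Divide time into blocks of length $H$. In each block, independently with probability $\rho H$, reflect a uniformly chosen suboptimal arm at a uniformly chosen time. After every $b$-th reflection, restore the initial means at the end of that block. Once more than $B_T-2$ breakpoints have been used at the end of a block, freeze the means.

A block uses at most two breakpoints, so the environment is admissible. Without freezing, the number of breakpoints is at most $1+1/b$ times a binomial variable of mean at most $\rho T$. Since $(1+1/b)\rho T=\frac{b+1}{b+2}B_T$ and $B_T\to\infty$, Chebyshev's inequality shows that freezing has probability $o(1)$.

**One block.** Condition on the past and on the means at the start of an unfrozen block. All $o(1)$ terms below are uniform in this conditioning and in the policy. Let $P_0$ be the law with no reflection, and $P_{i,v}$ the law with arm $i$ reflected from time $v$ on. Let $n_i$ be the expected number of pulls of $i$ in the block under $P_0$.

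After $i$ is reflected, every other arm has a gap of at least $\Delta(i)$, the former gap of $i$. So the regret of the block is at least the sum, over the $K-1$ suboptimal arms, of
$$r_i=(1-\rho H)\Delta(i)n_i+\frac{\rho\,\Delta(i)}{K-1}\sum_{v=1}^H\sum_{t=v}^HP_{i,v}(i_t\ne i).$$
We claim that
$$r_i\ge(1-o(1))\,H\sigma\sqrt{2\rho/(K-1)} .\tag{5}$$
We may assume $n_i=O(H\sqrt\rho)$, since otherwise the first term of $r_i$ suffices.

Put $H'=H-U$. For a lag $0\le l<U$, define
$$\alpha_l=\frac1{H'}\sum_{v=1}^{H'}P_0(i_{v+l}=i),\qquad \beta_l=\frac1{H'}\sum_{v=1}^{H'}P_{i,v}(i_{v+l}\ne i).$$
Then $\alpha_l\le n_i/H'=o(1)$.

Up to the choice of $i_{v+l}$, the divergence $\mathrm{KL}(P_0\|P_{i,v})$ equals $2\Delta(i)^2/\sigma^2$ times the $P_0$-expected number of pulls of $i$ in $[v,v+l)$. Its average over $v$ is at most $\lambda l$, where
$$\lambda=\frac{2\Delta(i)^2n_i}{\sigma^2H'} .$$
Data processing, as in Garivier, Ménard, and Stoltz (2019), and joint convexity of the Bernoulli divergence $\mathrm{kl}$ give
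$$\lambda l\ge\mathrm{kl}(1-\alpha_l,\beta_l)\ge(1-\alpha_l)\log(1/\beta_l)-o(1).$$
Thus $\beta_l\ge(1-o(1))e^{-(1+o(1))\lambda l}$, uniformly in $l$. For every $a\ge0$,
$$\sum_{l=0}^{U-1}e^{-al}\ge\int_0^Ue^{-ax}dx\ge\frac1{a+1/U}.$$
Writing $z=\lambda+1/U$, we obtain
$$r_i\ge(1-o(1))\,H\left(\frac{\sigma^2z}{2\Delta(i)}+\frac{\rho\,\Delta(i)}{(K-1)z}\right)-\frac{\sigma^2H}{2\Delta U}.$$
By the AM–GM inequality, the bracket is at least $\sigma\sqrt{2\rho/(K-1)}$. Since $1/U=o(\sqrt\rho)$, this proves (5).

**All blocks.** Sum (5) over the $K-1$ suboptimal arms and the $\lfloor T/H\rfloor$ blocks. Each block is unfrozen with probability $1-o(1)$, so
$$R_T^*\ge(1-o(1))\sqrt{\frac b{b+2}}\ \sigma\sqrt{2(K-1)B_TT}.$$
Let $T\to\infty$, and then $b\to\infty$. ∎
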